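# Scaling Laws for Joint Identification and Sensing with Noisy Feedback and Little Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In identification (ID), a receiver only tests whether one particular message was sent. A sender that probes a channel $n$ times and has noiseless feedback can identify doubly exponentially many messages by appending a short tag. We determine how much of this gain survives noise. Suppose that sender and receiver observe $n$ i.i.d. pairs and that the tag has $k$ nats. For Gaussian and doubly symmetric binary pairs with correlation $0<\rho<1$, and fixed positive error probabilities with sum below one, the largest number $N$ of identities satisfies
$$\log\log N=(1+o(1))\left(\frac{k}{1-\rho^2}+\frac{\log k\,\log n}{\log(1/\rho^2)}\right)$$
whenever $k\to\infty$ and $n/k\to\infty$. Common randomness accounts only for the first term.

We also treat arbitrary feedback strategies over finite channels with positive transition probabilities, positive capacity, and a unique best sensing input under which feedback and output are dependent. There, a total excess distortion $k$ gives $\log\log N=\Theta(k+\log k\log n)$ in the same range. We find the leading constant when first $n$ and then $k$ tends to infinity.

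## I. Introduction

Ahlswede and Dueck [1] showed that the number of messages that can be identified over a discrete memoryless channel is doubly exponential in the blocklength. With noiseless feedback, the channel noise becomes common randomness (CR) and enlarges this number further [2].

In joint communication and sensing, the sender also uses the feedback to estimate the channel state [3]. Labidi, Zhao, Deppe and Boche [4] introduced the ID version of this problem. Their deterministic code repeats one sensing symbol $n$ times and then spends $\lceil\sqrt n\rceil$ channel uses on a tag. The number of identities is doubly exponential in $n$, although almost the whole waveform can be chosen for sensing alone. Simultaneous transmission was added in [5].

This scheme needs the sender to know the receiver's observation exactly, and [4] lists noisy feedback and Gaussian models as open directions. The bounds for noisy feedback in [6], [7] concern the coefficient of $n$ in $\log\log N$. We ask what a long noisy sensing record is worth when the sender can spare only $k=o(n)$ nats for communication.

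Two lines of work bear on this question. First, $k$ nats turn $\rho$-correlated bits or Gaussians into about $k/(1-\rho^2)$ nats of CR, and additional samples do not help [8], [9]. Second, ID is the equality problem of communication complexity, which has been studied with imperfectly shared randomness in [10], [11]. The closest work is that of Kundu and Lalonde [12]. They prove that equality with constant communication needs polynomially many noisy samples, even if these are entangled. They also give a simultaneous-message protocol for $m$-bit strings with communication $\rho^{-6\nu}2^{O(\nu)}$ and $\rho^{-6\nu}2^{O(\nu)}m^{1/\nu}$ samples.

For $\rho$-correlated bits and constant $k$, an order $\log k\log n$ is therefore known to be achievable for $\log\log N$. The elementary converse, which discards Fourier components of degree above $O(k)$, gives only $O(k\log n)$.

We obtain the exact law for Gaussian, binary symmetric and erasure observations. It has both leading constants, holds uniformly for $1\ll k\ll n$, and is a strong converse. The main new ingredient is a metric entropy bound (Theorem 7). Its proof reconstructs the marginals of a density recursively from restrictions of its other marginals, until only polynomials of degree $O(\log k)$ remain.

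The proofs borrow several tools: comparison with an erasure channel [13], iterative proportional fitting [14], importance sampling from a list that contains the current point [15], product-form averages [16], Markov's polynomial inequality on product spaces [17], and replacement of low-influence coordinates [18].

*Outline:* Section II gives the models and results. Section III proves the results on two-phase codes and the entropy bound. Section IV treats arbitrary feedback strategies under an average distortion constraint. Section V concludes.

*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$, and TV is half the $L^1$ distance. A $p$-random set contains each element independently with probability $p$.

Given a distribution $\mu$ on $\mathcal Z$, means $\langle f\rangle$ and norms of functions on $\mathcal Z^n$ refer to $\mu^n$. The conditional mean of $f$ given the coordinates in $V$ is $f_V$. The orthogonal (Hoeffding) decomposition is $f=\sum_Tf^T$, so that $f_V=\sum_{T\subseteq V}f^T$. The degree of $f$ is the largest $|T|$ with $f^T\ne0$. We write $f^{\le K}=\sum_{|T|\le K}f^T$, $\partial_If=\sum_{T\supseteq I}f^T$ and $\partial_i=\partial_{\{i\}}$.

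## II. System Models and Main Results

Consider a memoryless channel $W_S(y,z|x,s)$ with i.i.d. states $S_t\sim P_S$ unknown to both terminals. The receiver observes $Y_t$, and the sender observes $Z_t$ strictly causally. We distinguish two scenarios:

1. the sender repeats a fixed sensing input and then reliably delivers a tag;
2. the sender uses an arbitrary feedback strategy whose distortion is close to the minimum.

Throughout, $\lambda_1,\lambda_2>0$ are fixed and $\gamma:=1-\lambda_1-\lambda_2>0$. In the first scenario, the terminals hold i.i.d. copies of a pair $(Z,Y)$.

**Definition 1.** An $(n,k,N)$ two-phase ID code consists of stochastic encoders $Q_i(\tau|z^n)$ with tags $\tau\in[M]$, $M\le e^k$, and decoding sets $\mathcal D_i\subseteq[M]\times\mathcal Y^n$, for $i\in[N]$. When $i$ is sent, we require
$$\Pr\{(\tau,Y^n)\notin\mathcal D_i\}\le\lambda_1,\qquad \Pr\{(\tau,Y^n)\in\mathcal D_j\}\le\lambda_2\quad(j\ne i).$$
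The largest possible $N$ is denoted by $N(n,k)$.

Let $\rho$ be the maximal correlation of $(Z,Y)$, that is, the maximum of $\mathbb E[\phi(Z)\psi(Y)]$ over functions with mean zero and variance one. Let $\eta$ be the supremum of $I(U;Y)/I(U;Z)$ over all laws of $(U,Z)$, with $Y$ generated from $Z$ by $P_{Y|Z}$. One has $\rho^2\le\eta$ [19]. Define
$$\Psi_p(n,k)=\frac k{1-p}+\frac{\log k\,\log n}{\log(1/p)}.$$

**Theorem 2.** Let $(Z,Y)$ have finite alphabets, $\rho>0$ and $\eta<1$. For every $\epsilon>0$ there is $k_0$ such that, for all $k\ge k_0$ and $n\ge k_0k$,
$$(1-\epsilon)\Psi_{\rho^2}(n,k)\le\log\log N(n,k)\le(1+\epsilon)\Psi_\eta(n,k).$$
The lower bound needs only $0<\rho<1$.

**Theorem 3.** Suppose that $0<\rho<1$ and that one of the following holds:

1. $(Z,Y)$ is a pair of jointly Gaussian real variables;
2. $Z$ is a uniform bit and $P_{Y|Z}$ is a binary symmetric channel;
3. $Z$ has a finite alphabet and $P_{Y|Z}$ is an erasure channel.

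Then, as $k\to\infty$ and $n/k\to\infty$,
$$\log\log N(n,k)=(1+o(1))\,\Psi_{\rho^2}(n,k).$$

**Remark 4.** For the pairs in Theorem 3, a tag of $\sqrt n$ nats gives $\log\log N\sim\sqrt n/(1-\rho^2)$. When $k=o(\log n\log\log n)$, the second term of $\Psi_{\rho^2}$ dominates, and ID exceeds the available CR by an unbounded factor. In the language of [11], [12], one-way equality of $m$-bit strings with a constant $k$ nats has sample complexity $m^{(1+o(1))\log(1/\rho^2)/\log k}$, where first $m$ and then $k$ tends to infinity.

In the second scenario, all alphabets are finite. Let $W(y,z|x)=\sum_sP_S(s)W_S(y,z|x,s)$. For a distortion function $d:\mathcal S\times\mathcal S\to[0,\infty)$, put
$$d^\star(x)=\min_{\hat s:\mathcal Z\to\mathcal S}\mathbb E[d(S,\hat s(Z))\mid X=x],\qquad D_{\min}=\min_xd^\star(x).$$

**Definition 5.** A joint ID and sensing code with excess distortion $k$ assigns to each identity a random feedback strategy $X_t=x_t(Z^{t-1})$ and a decoding set in $\mathcal Y^n$. The two error probabilities are at most $\lambda_1$ and $\lambda_2$. An estimator $\hat S^n(X^n,Z^n)$ satisfies, for each identity,
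$$\frac1n\sum_{t=1}^n\mathbb E[d(S_t,\hat S_t)]\le D_{\min}+\frac kn.$$
The largest number of identities is denoted by $N_W(n,k)$.

**Theorem 6.** Suppose that $W(y,z|x)>0$ for all $x,y,z$, that the channel from $X$ to $Y$ has positive capacity, and that $d^\star$ has a unique minimizer $x^\star$. Suppose also that $W(\cdot,\cdot|x^\star)$ has maximal correlation $\rho>0$.

(a) There are $c_1,c_2,k_0>0$ such that, for $k\ge k_0$ and $n\ge k_0k$,
$$c_1(k+\log k\log n)\le\log\log N_W(n,k)\le c_2(k+\log k\log n).$$

(b) For every $\epsilon>0$, every sufficiently large $k$ and all $n\ge n_0(k,\epsilon)$,
$$(1-\epsilon)\frac{\log k}{\log(1/\rho^2)}\le\frac{\log\log N_W(n,k)}{\log n}\le(1+\epsilon)\frac{\log k}{\log(1/\rho^2)}.$$

All converses rest on the next theorem. Let $\mu$ have full support on a finite set $\mathcal Z$, and define
$$\mathcal F_k=\{f:\mathcal Z^n\to[0,e^k]:\langle f\rangle=1\},\qquad \Delta_p(f,f')=\mathbb E\|f_V-f'_V\|_1,$$
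where $V\subseteq[n]$ is $p$-random.

**Theorem 7.** Let $0<p<1$ and $\epsilon>0$. For all $k\ge k_0(\mu,p,\epsilon)$ and all $n\ge2$, the set $\mathcal F_k$ can be partitioned into $\mathcal N$ classes of $\Delta_p$-diameter at most $\epsilon$, where
$$\log\mathcal N\le\exp\Big(\frac{p}{1-p}k+k^{4/5}\Big)\;n^{(\log k+5\log\log k)/\log(1/p)}.$$

## III. Proof of the Main Results

### A. Direct Proof of Theorem 2

Let $\phi,\psi$ attain the maximal correlation, so that $\mathbb E[\phi(Z)|Y]=\rho\psi(Y)$. Most of the tag generates CR. The CR selects a polynomial from a table belonging to the identity, and the rest of the tag carries evaluations of that polynomial.

#### 1) Common Randomness Generation

Let $\Pr\{U=\pm1|Z\}=(1\pm s\phi(Z))/2$. As $s\to0$, we have $I(U;Z)\sim s^2/2$ and $I(U;Y)\sim\rho^2s^2/2$. Fix a small $s$ and then a small $\zeta>0$.

We use the standard covering and binning code [8], [20, Ch. 11] on $n'$ samples. The sender selects the index $J$ of a word jointly typical with $Z^{n'}$ from a codebook of size $J_0=\lceil e^{n'(I(U;Z)+\zeta)}\rceil$. If there is no such word, it selects $J$ uniformly. From a message of $n'(I(U;Z)-I(U;Y)+3\zeta)$ nats, the receiver recovers $J$ with probability tending to one.

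A fixed word is jointly typical with probability at most $e^{-n'(I(U;Z)-\zeta)}$. We can therefore choose $n'=\Theta(k)$ so that the message has at most $(1-\epsilon/4)k$ nats, $\log J_0=O(k)$, and
$$\max_j\Pr\{J=j\}\le e^{-H},\qquad H=(1-\epsilon/2)\frac{k}{1-\rho^2}.$$
For large $k_0$ we have $n'\le n/2$.

#### 2) Coding Scheme

Put
$$r=\Big\lfloor\frac k{\log^2k}\Big\rfloor,\qquad \nu=\Big\lfloor\frac{\log(k/\log^3k)}{\log(1/\rho^2)}\Big\rfloor,\qquad m=\Big\lfloor\frac n{2r\nu}\Big\rfloor.$$
Arrange unused samples in $r$ disjoint arrays of size $\nu\times m$. For one array and a sign vector $\sigma\in\{\pm1\}^{[m]^\nu}$, define
$$A_\sigma=m^{-\nu/2}\sum_{i_1,\dots,i_\nu}\sigma_{i_1\dots i_\nu}\prod_{j=1}^\nu\phi(Z_{j,i_j}).$$
Define $B_\sigma$ in the same way from $\psi$ and $Y$. Both have second moment one, and
$$\mathbb E[A_\sigma B_{\sigma'}]=\rho^\nu m^{-\nu}\,\sigma\cdot\sigma'. \tag{1}$$

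The average of $\mathbb EA_\sigma^4$ over $\sigma$ is at most $3(1+\mathbb E\phi^4/m)^\nu$. This is at most $6$ for large $k_0$, because $m/\nu=\Omega(k_0)$. The same holds for $B_\sigma$. Hence at least half of all $\sigma$ satisfy $\mathbb EA_\sigma^4+\mathbb EB_\sigma^4\le24$. By Hoeffding's inequality, greedy selection among these gives a set $\Sigma$ with
$$|\Sigma|\ge\tfrac12e^{m^\nu/8},\qquad \sigma\cdot\sigma'\le m^\nu/2\quad\text{for distinct }\sigma,\sigma'\in\Sigma.$$

Identities are maps $F_i:[J_0]\to\Sigma$, any two of which agree in fewer than $a_0=\lceil e^H/k\rceil$ places. A second greedy selection gives $N\ge(|\Sigma|/J_0)^{a_0}$.

For each array, the sender computes $A_{F_i(J)}$ and rounds it randomly, without bias, to an adjacent integer $\hat A$. It sends these $r$ integers if their absolute values sum to at most $r\log k$, and zeros otherwise. This takes $O(r\log k)=o(k)$ nats. The receiver accepts $i'$ if the average of $\hat A\,B_{F_{i'}(J)}$ over the arrays is at least $\frac34\rho^\nu$.

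#### 3) Error Analysis

Since $\mathbb E|\hat A|\le2$, the bound on the integers fails with probability at most $2/\log k$. For $i\ne i'$, we have $\Pr\{F_i(J)=F_{i'}(J)\}\le1/k$.

Given $J$, the $r$ products $\hat AB$ are independent and have second moments at most $50$. By (1), their mean is $\rho^\nu$ if the two sign vectors agree, and at most $\rho^\nu/2$ otherwise. Chebyshev's inequality bounds the probability of a wrong test by $800/(r\rho^{2\nu})=O(1/\log k)$. Both error probabilities thus tend to zero.

Finally, $m^\nu/k\to\infty$, so
$$\log\log N\ge H+\nu\log n-O(\log^2k)\ge(1-\epsilon)\Psi_{\rho^2}(n,k).\qquad\square$$

### B. Converse Proof of Theorem 2

The laws of $(\tau,Y^n)$ under two distinct identities have TV distance at least $\gamma$. This is the only property of the code that we use.

Let a uniform bit $U$ choose between the two identities. Following [13], replace the $Y_t$ one at a time by observations that reveal $Z_t$ with probability $\eta$ and are erasures otherwise. If $O$ denotes the tag together with the other current observations, then $I(U;Y_t|O)\le\eta I(U;Z_t|O)$. No replacement decreases the information about $U$, so for an $\eta$-random set $V$,
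$$I(U;\tau,Y^n)\le I(U;\tau,V,Z_V).$$
The information between a uniform bit and an observation lies between $\mathrm{TV}^2/2$ and $\mathrm{TV}$ of the two conditional laws. Thus the laws of $(\tau,V,Z_V)$ have $L^1$ distance at least $\gamma^2$.

Let $\mu$ be the law of $Z$, restricted to its support. Write $Q_i(\tau|\cdot)=w_{i\tau}f_{i\tau}$ with $\langle f_{i\tau}\rangle=1$. Put $\epsilon_0=\gamma^2/4$, and partition $\mathcal F_{k+\log(1/\epsilon_0)}$ into $\mathcal N$ classes of $\Delta_\eta$-diameter at most $\epsilon_0$. Label identity $i$ by recording, for each $\tau$, the integer $\lfloor Mw_{i\tau}/\epsilon_0\rfloor$ and, if it is nonzero, the class of $f_{i\tau}$.

For two identities with the same label, the $L^1$ distance above is at most
$$\sum_\tau(2\epsilon_0/M+w_{i\tau}\epsilon_0)=3\epsilon_0<\gamma^2.$$
Labels are therefore distinct, and $N\le((M/\epsilon_0+1)\mathcal N)^M$. Theorem 7 completes the proof. $\square$

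### C. Proof of Theorem 3

In cases 2 and 3, one has $\eta=\rho^2$ [19], [13], and Theorem 2 applies. In the Gaussian case, the lower bound follows by quantization, since the maximal correlation of finer and finer quantizations tends to $\rho$.

For the Gaussian converse, normalize both variables to be standard with correlation $\rho$. Fix $p\in(\rho^2,1)$, and choose $p'<p$ and $\theta<1$ with $p'\theta>\rho^2$. Fix $r\ge2$. Gauss–Hermite quadrature gives a finitely supported variable $\xi$ whose first $2r-1$ moments are those of a standard normal.

Give the sender i.i.d. copies $\xi_1,\dots,\xi_m$, and reveal each to the receiver with probability $p$. Put $m'=\lceil p'm\rceil$, and let $I$ be the set of the first $m'$ revealed indices. This set exists except with probability $e^{-\Omega(m)}$. Using private standard normals $G_1,G_2$, the terminals form
$$\tilde Z=\sqrt{\frac\theta m}\sum_{j\le m}\xi_j+\sqrt{1-\theta}\,G_1,\qquad 
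\tilde Y=\frac{\rho\sqrt m}{m'\sqrt\theta}\sum_{j\in I}\xi_j+\sqrt{1-\frac{\rho^2m}{m'\theta}}\,G_2.$$

If the $\xi_j$ were normal, this pair would have exactly the law of $(Z,Y)$. Replace them by normals one at a time. The coefficients of $G_1,G_2$ are bounded away from zero, so the derivatives of order $2r$ of the added noise density are bounded in $L^1$. By Taylor's theorem and moment matching, each replacement costs $O(m^{-r})$ in TV.

With $m=\lceil n^{2/(r-1)}\rceil$, we thus simulate $n$ Gaussian pairs with total error $O(nm^{1-r})+ne^{-\Omega(m)}=o(1)$. The encoders of a Gaussian code become encoders for $nm$ samples of an erasure source, with pairwise TV distances at least $\gamma/2$. Section III-B gives $\log\log N\le(1+o(1))\Psi_p(nm,k)$. Now let $r\to\infty$ and $p\downarrow\rho^2$. $\square$

### D. Proof of Theorem 7

We reconstruct a random marginal of $f$ from about $k$ other random marginals, and repeat this along a tree. A given set of $j$ coordinates stays visible in about $kp^j$ children of a node. Sets of size above roughly $\log k/\log(1/p)$ therefore die out, which explains the power of $n$. Hidden coordinates are integrated out using short lists, whose size explains the exponential factor.

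Throughout, $k$ is large, and implied constants depend only on $\mu$ and $p$. Put
$$L=\lceil k^{1/4}\rceil,\quad a=\lceil pL\rceil,\quad \bar p=a/L,\quad h=L(L-a),\quad \delta=k^{-2},$$
$$K=\lceil k\log k\rceil,\quad B=LK^{14},\quad R=\lceil k\log^4k\rceil,\quad \ell=\lceil\log^3k\rceil,\quad \nu=\Big\lceil\frac{\log R}{\log(1/\bar p)}\Big\rceil.$$
Since $\Delta_p\le\Delta_{\bar p}$, it suffices to work with $\bar p$.

#### 1) Views and Lists

Call the elements of $[L]\times[B]$ *blocks*, and their first entry the *row*. A *view* consists of an address map $[n]\to[L]\times[B]$ and, in each row, a partition of the $B$ blocks into $L$ equal *cells* numbered $1,\dots,L$. Cells numbered at most $a$ are *visible*. The other $h$ cells are *hidden*.

Coordinates inherit their block, cell and visibility from their address. In a uniformly random view, they fall into the numbered cells independently and uniformly. In particular, the set $V$ of visible coordinates is $\bar p$-random.

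A *list* consists of $G$ independent sequences $g^1,\dots,g^G\sim\mu^n$. Given a view and a list, overwrite each hidden cell of $z$ with the corresponding entries of one list sequence, chosen separately for each cell. Let $\mathsf Au(z)$ be the average of $u$ over these $G^h$ choices. It depends on $z$ only through $z_V$. Define $\mathsf A^+u(z)$ in the same way, with $z$ itself in place of $g^1$.

If $z\sim\mu^n$, the $G$ candidates used by $\mathsf A^+$ in a hidden cell are i.i.d., and different cells are independent. Permuting the candidates within each cell leaves $\mathsf A^+u$ unchanged. Hence, for a fixed view and fixed functions $u,w,\varphi$,
$$\mathbb E\big[w(z)\,\varphi(\mathsf A^+u(z))\mid z_V\big]=\mathbb E\big[\mathsf Aw(z)\,\varphi(\mathsf Au(z))\mid z_V\big]. \tag{2}$$

**Lemma 8.** There is a list size $G$ with $h\log G=k+O(k^{3/4}\log k)$ such that, for a uniform view, an independent list and every $f\in\mathcal F_k$,
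$$\mathbb E\|\mathsf Af-f_V\|_1\le8\delta.$$

*Proof.* Put $b=1/\min\mu$, $\alpha=k^{-1/4}$, $\beta=(1+\alpha)^2b^\alpha$ and $k'=k+\log(1/\delta)$. We first show that, for $w\in\mathcal F_{k'}$ and a $t$-random set $T$,
$$\mathbb E\langle w_T^{1+\alpha}\rangle\le e^{\alpha\beta tk'}. \tag{3}$$
Let $\alpha'=t\alpha(1+\alpha)b^\alpha$. If $\alpha'\ge\alpha$, then (3) follows from $w_T\le e^{k'}$.

Otherwise, put $\varphi_\alpha(s)=s^{1+\alpha}-1-(1+\alpha)(s-1)$. Comparing second derivatives gives $t\varphi_\alpha\le\varphi_{\alpha'}$ on $[0,b]$. A one-letter density $w$ is at most $b$, and so
$$1-t+t\langle w^{1+\alpha}\rangle\le\langle w^{1+\alpha'}\rangle\le\langle w^{1+\alpha'}\rangle^{(1+\alpha)/(1+\alpha')}.$$
The one-letter erasure operator is thus a contraction from $L^{1+\alpha'}$ to $L^{1+\alpha}$. By Minkowski's inequality, so are its tensor powers. Since $\langle w^{1+\alpha'}\rangle\le e^{\alpha'k'}$ on $\mathcal F_{k'}$, this proves (3).

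Now set
$$\kappa=\beta k'/h+\alpha^{-1}\log(h/\delta),\qquad G=\lceil he^\kappa/\delta^2\rceil.$$
As $h=\Theta(\sqrt k)$, this $G$ has the stated size.

Points with $f_V<\delta$ contribute at most $2\delta$ to the error. Fix $V$ and $z_V$ with $f_V\ge\delta$, and let $w=f(z_V,\cdot)/f_V\le e^{k'}$. For a set $J$ of hidden cells, let $w_J$ be the conditional mean of $w$ given these cells. Their union is an $(|J|/h)$-random subset of $V^c$. By (3) and Markov's inequality,
$$\mathbb E\langle w\,1\{w_J>e^{\kappa|J|}\}\rangle\le(\delta/h)^{|J|}.$$

Let $\tilde w$ equal $w$ where $w_J\le e^{\kappa|J|}$ for all nonempty $J$, and zero elsewhere. The expected mass removed is at most $e^\delta-1\le2\delta$, and $\tilde w_J\le e^{\kappa|J|}$ everywhere.

Two independent uniform index vectors in $[G]^h$ agree exactly on $J$ with probability at most $G^{-|J|}$. The corresponding values of $\tilde w$ then have expected product $\langle\tilde w_J^2\rangle\le e^{\kappa|J|}$. For every view, it follows that
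$$\operatorname{Var}(\mathsf A\tilde w)\le(1+e^\kappa/G)^h-1\le2\delta^2.$$
Thus $\mathbb E|\mathsf Aw-1|\le\sqrt2\,\delta+4\delta$, which proves the lemma. $\square$

#### 2) Multilinear Approximation

**Lemma 9.** Let $F$ have degree at most $K$, with $K$ larger than an absolute constant. Assign its coordinates independently and uniformly to $m\ge K^{14}$ blocks. Let $\mathsf MF$ be the sum of those $F^T$ for which $T$ meets each block at most once. Then
$$\mathbb E\|\mathsf MF-F\|_1\le K^{-2}\|F\|_1.$$

*Proof.* For a set $U$ of coordinates and $s\in[0,1]$, the function $\sum_Ts^{|T\cap U|}F^T$ is an average of conditional means of $F$. Its $L^1$ norm is therefore at most $\|F\|_1$. A real polynomial $P$ of degree at most $K$ satisfies Markov's inequality $|P'(1)|\le2K^2\max_{[0,1]}|P|$. By duality,
$$\Big\|\sum_{i\in U}\partial_iF\Big\|_1\le2K^2\|F\|_1. \tag{4}$$
So $\sum_i\varepsilon_i\partial_i$ has $L^1$ norm at most $4K^2$ on functions of degree at most $K$, for any signs $\varepsilon_i$. Apply $j$ such operators with independent random signs. Khintchine's inequality, with constant $\sqrt2$ and iterated by Minkowski's inequality, gives
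$$\Big\|\Big(\sum_{|J|=j}(\partial_JF)^2\Big)^{1/2}\Big\|_1\le(6K^2)^j\|F\|_1. \tag{5}$$

For a set $I$, let $\xi_I$ be the product over all blocks of $(-1)^s(1-s)$, where $s$ is the number of elements of $I$ in the block. Since $\sum_s\binom ts(-1)^s(1-s)=1\{t\le1\}$, we have
$$\mathsf MF-F=\sum_{v=2}^K\ \sum_{|I|=v}\xi_I\,\partial_IF.$$
If $|I|=v$, then $|\xi_I|\le2^v$. Moreover, $\xi_I=0$ unless at least $v/2$ elements of $I$ fall into blocks occupied by earlier elements. This has probability at most $2^v(K/m)^{v/2}$. Hence $(\mathbb E\xi_I^2)^{1/2}\le\theta^v$, where $\theta=3(K/m)^{1/4}$.

Take the Hoeffding decomposition $\xi_I=\sum_{J\subseteq I}\xi_{v,J}$ in the random block assignments. By symmetry, a component depends on $I$ only through $v$. With $\mathsf N=\sum_i\partial_i$,
$$\sum_{|I|=v}\xi_I\partial_IF=\sum_{j=0}^v\sum_{|J|=j}\xi_{v,J}\,\partial_J\binom{\mathsf N-j}{v-j}F.$$
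For fixed $v$, the $\xi_{v,J}$ are orthogonal and have $L^2$ norm at most $\theta^v$. By (4), $\|\binom{\mathsf N-j}{v-j}F\|_1\le(3K^2)^{v-j}\|F\|_1$. Apply Cauchy–Schwarz over the assignments at each point $z$, and then (5). This gives
$$\mathbb E\|\mathsf MF-F\|_1\le\sum_{v\ge2}(v+1)(6K^2\theta)^v\|F\|_1=O(K^{-5/2})\|F\|_1.\qquad\square$$

#### 3) Reconstruction Scheme

Take a complete $R$-ary tree with root $o$ at depth $0$ and leaves at depth $2\ell+1$. Its number $\Lambda$ of nodes satisfies $\log\Lambda=O(\log^4k)$. Assign views as follows.

- The root and its children receive independent uniform views.
- A node at depth $2,\dots,\ell+1$ keeps its parent's address map and receives fresh uniform numbered partitions.
- A deeper node keeps its parent's address map and cells. It renumbers the cells of each row uniformly and independently.

Each view is marginally uniform. Moreover, the views of an internal node and its children are conditionally i.i.d. given what they share. This is nothing in the first case, the address map in the second, and the address map with the unnumbered cells in the third.

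Give each node $v$ two independent lists of the size in Lemma 8. With the view of $v$, the first defines $\mathsf A_v$, and the second defines $\tilde{\mathsf A}_v$ and $\tilde{\mathsf A}_v^+$. None of this randomness depends on $f$. Write $V(v)$ for the visible set of $v$, and put
$$\chi(s)=e^{-k}+(1-e^{-k})\min\{\max\{s,0\},e^{2k}\}.$$

For $f\in\mathcal F_k$, we define positive functions $q_v$ that depend only on $z_{V(v)}$. At a leaf, let $F_v$ be the sum of the components $f^T$ for which $T\subseteq V(v)$, $|T|\le K$, and $T$ meets each block at most once. Before summing, round each component to the nearest multiple of $2^{-n}e^{-k}$. Set
$$q_v=\chi(F_v)/(1+\delta).$$
At an internal node $v$, denote the children by $1,\dots,R$ and set
$$u_0=1,\qquad u_r=\frac{u_{r-1}\,q_r}{\tilde{\mathsf A}_r^+u_{r-1}},\qquad q_v=\frac1R\sum_{r=1}^R\chi(\mathsf A_vu_{r-1}). \tag{6}$$

#### 4) Error Analysis

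**Lemma 10.** Uniformly over $f\in\mathcal F_k$, we have $\mathbb E\|q_o-f_{V(o)}\|_1=O((\log k)^{-1/2})$.

*Proof.* We show by induction that $\mathbb E\langle q_v\rangle\le1$, and we bound
$$\mathcal L_v=\mathbb E\langle f\log(f_{V(v)}/q_v)\rangle.$$
The term $\mathbb E\langle f\log f_{V(v)}\rangle$ is the same for all nodes.

*Leaves.* Write $V=V(v)$. Then
$$\mathbb E\|f_V-(f_V)^{\le K}\|_2^2\le\bar p^Ke^k\le e^{-2k}.$$
Given $V$ and the numbered partitions, the addresses of the coordinates in $V$ are independent and uniform on $aB\ge K^{14}$ blocks. Lemma 9 and the rounding precision give $\mathbb E\|F_v-f_V\|_1\le2e^{-k}+2K^{-2}\le\delta$.

As $\chi$ is 1-Lipschitz and $\langle\chi(f_V)\rangle=1$, we obtain $\mathbb E\langle q_v\rangle\le1$ and $\mathbb E\|q_v-f_V\|_1\le3\delta$. For $s\ge q$, one has $s\log(s/q)\le(s-q)(1+\log(s/q))$. Since $f_V/q_v\le2e^{2k}$, it follows that $\mathcal L_v\le7/k$.

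*Internal nodes.* The second list of child $r$ is independent of $u_{r-1}$, $q_r$ and the view of $r$. Equation (2), with $w=u=u_{r-1}$ and $\varphi(s)=1/s$, gives
$$\mathbb E\langle u_r\rangle=\mathbb E\langle q_r\rangle\le1.$$
Hence $\mathbb E\langle q_v\rangle\le1$. Jensen's inequality gives $\mathbb E\langle f\log u_R\rangle\le\langle f\log f\rangle\le k$. Taking logarithms in (6) and telescoping, we get
$$\sum_r\mathbb E\langle f\log\tilde{\mathsf A}_r^+u_{r-1}\rangle\ge\sum_r\mathbb E\langle f\log q_r\rangle-k. \tag{7}$$
Next,
$$\begin{aligned}
\mathbb E\langle f\log\chi(\mathsf A_vu_{r-1})\rangle
&\overset{(a)}=\mathbb E\langle f_{V(r)}\log\chi(\tilde{\mathsf A}_ru_{r-1})\rangle\\
&\overset{(b)}\ge\mathbb E\langle \tilde{\mathsf A}_rf\cdot\log\chi(\tilde{\mathsf A}_ru_{r-1})\rangle-16/k\\
&\overset{(c)}=\mathbb E\langle f\log\chi(\tilde{\mathsf A}_r^+u_{r-1})\rangle-16/k\\
&\overset{(d)}\ge\mathbb E\langle f\log\tilde{\mathsf A}_r^+u_{r-1}\rangle-17/k.
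\end{aligned}$$
Here (a) holds because $u_{r-1}$ depends only on the subtrees of the first $r-1$ children, given which the views of $v$ and $r$ have the same law. Step (b) follows from Lemma 8 and $|\log\chi|\le2k$. Step (c) is (2). Step (d) uses
$$\log\chi(s)\ge\log s-2e^{-k}-se^{-2k},\qquad \mathbb E\langle f\,\tilde{\mathsf A}_r^+u_{r-1}\rangle\le e^k.$$

Concavity of the logarithm and (7) now give
$$\mathcal L_v\le\frac1R\sum_r\mathcal L_r+\frac kR+\frac{17}k.$$
There are $2\ell+1$ levels, so $\mathcal L_o=O(1/\log k)$. Pinsker's inequality, which remains valid when the second measure has mass at most one, completes the proof. $\square$

#### 5) Counting

Let $\omega$ denote all randomness except the view and lists of the root. Put $s_0=L\lceil\log^5k\rceil$. Call $\omega$ *good* if it has the following properties.

**(G1)** On every downward path from depth $1$ to depth $\ell+1$, at most $\nu$ blocks are visible in all views.

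**(G2)** On every downward path from depth $\ell+1$ to a leaf, at most $2\nu$ cells are visible in all views.

**(G3)** Fix a row and the subtree of a node at depth $1$. Take any $s_0$ distinct pairs, each consisting of a node of this subtree at depth at most $\ell+1$ and a cell number. The corresponding cells cover all but fewer than $s_0$ blocks of the row.

In a fresh partition, $j$ specified blocks are all visible with probability at most $\bar p^j$. The same bound holds for $j$ cells under a fresh numbering. Since $R\bar p^\nu\le1$, properties (G1) and (G2) fail with probabilities at most
$$(LB)^{\nu+1}(R\bar p^{\nu+1})^{\ell+1}\quad\text{and}\quad L^{4\nu+2}(R^2\bar p^{2\nu+1})^{\ell+1}.$$
Both are at most $e^{O(\log^2k)}\bar p^\ell=o(1)$.

For (G3), $j$ specified cells of one uniform partition avoid $s_0$ specified blocks with probability at most $e^{-js_0/L}$. The partitions involved are independent. The failure probability is therefore at most $RL(\Lambda LB)^{s_0}e^{-s_0^2/L}=o(1)$. Thus $\omega$ is good with probability $1-o(1)$.

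**Lemma 11.** Fix a good $\omega$. As $f$ ranges over $\mathcal F_k$, the tuple of functions $q_v$ at depth $1$ takes at most $\mathcal M$ values, where
$$\log\mathcal M\le\exp\Big(\frac p{1-p}k+O(k^{3/4}\log^6k)\Big)\,n^{\nu+1}.$$

*Proof.* Let $v_1$ have depth $1$, and unroll (6). Then $q_{v_1}(z)$ is a fixed function of values $F_v(\Phi(z))$, where $v$ is a leaf below $v_1$ and $\Phi$ is a sequence of overwrites. Each overwrite fills one cell of one view from one of the $2\Lambda G$ list sequences. Neither this fixed function nor the set of pairs $(v,\Phi)$ depends on $f$.

Let $v_1,\dots,v_{2\ell+1}=v$ be the path to $v$. The sequence $\Phi$ begins with an *upper part*, which uses views at depths at most $\ell+1$ in the subtree of $v_1$. It continues with a *lower part*, which starts with $\mathsf A_{v_{\ell+1}}$ and uses only the cells of $v_{\ell+1}$. For each $j\le2\ell$, the operator $\mathsf A_{v_j}$ overwrites every hidden cell of $v_j$.

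*Effect of the upper part on one row.* If a pair (node, cell number) occurs more than once, all but its last occurrence can be deleted. If fewer than $s_0$ overwrites remain, they determine the effect. Otherwise, by (G3), the last $s_0$ leave fewer than $s_0$ blocks uncovered. The effect is then determined by these last overwrites and by the source of each uncovered block, which is $z$ or a list sequence. The number of effects is at most
$$(2\Lambda GL+1)^{2s_0}=\exp\big(O(k^{3/4}\log^5k)\big).$$

*Number of functions $F_v\circ\Phi$.* The function $F_v$ reads only the $aL$ visible cells of $v$. The lower part either fills such a cell from a single list sequence or leaves it untouched. By (G2), at most $2\nu$ of these cells are untouched, so the upper part matters in at most $2\nu$ rows. Hence the number of distinct effects of $\Phi$ on $V(v)$ is at most
$$(2\Lambda G+1)^{aL}\exp\big(O(\nu k^{3/4}\log^5k)\big)=\exp\Big(\frac p{1-p}k+O(k^{3/4}\log^6k)\Big). \tag{8}$$
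Here we used $aL/h=\bar p/(1-\bar p)$ and Lemma 8.

*Description of one function $F_v\circ\Phi$.* By (G1), the coordinates that are never overwritten lie in at most $\nu$ blocks. Each summand of $F_v$ involves at most one coordinate from each block. Thus $F_v\circ\Phi$ is a sum of functions of at most $\nu$ coordinates.

By inclusion–exclusion, such a function is determined by its values at the points within Hamming distance $\nu$ of a fixed point. There are at most $(n|\mathcal Z|)^\nu$ such points. Each value is a multiple of $2^{-n}e^{-k}$ with modulus at most $4^ne^k+1$, and so takes $O(n+k)$ nats to specify.

Multiplying this description length by (8) and by the number of leaves proves the lemma. $\square$

We can now finish the proof of Theorem 7. Let $\mathcal G\subseteq\mathcal F_k$ be a maximal set with pairwise $\Delta_{\bar p}$-distances above $\epsilon/2$. It is finite by compactness. For $f\in\mathcal G$, put
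$$e_f(\omega)=\mathbb E\big[\|q_o-f_{V(o)}\|_1\mid\omega\big].$$
By Lemma 10 and Markov's inequality, for each $f$ the event that $\omega$ is good and $e_f(\omega)\le\epsilon/4$ has probability at least $1/2$. Hence some good $\omega$ satisfies $e_f(\omega)\le\epsilon/4$ for at least half of $\mathcal G$.

Suppose that two members of this half had the same functions at depth $1$. By (6), they would have the same $q_o$ for every view and list of the root. The root's view is independent of $\omega$, so their distance would be at most $\epsilon/2$, a contradiction. Thus $|\mathcal G|\le2\mathcal M$.

Assigning each element of $\mathcal F_k$ to a nearest member of $\mathcal G$ gives classes of diameter at most $\epsilon$. For large $k$, we have $\nu+1\le(\log k+5\log\log k)/\log(1/p)$, and Lemma 11 gives the stated bound. $\square$

## IV. Average Distortion

This section proves Theorem 6. Positivity of $W$ implies $\rho<1$.

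### A. Direct Proof of Theorem 6

Choose $c\in(0,1]$ with $c\max_x(d^\star(x)-D_{\min})\le1$, and put $n_1=\lfloor ck\rfloor$. Send $x^\star$ during the first $n-n_1$ channel uses. In the remaining uses, send a tag of $k_1=\Theta(k)$ nats with a transmission code of vanishing maximal error. The symbolwise estimator meets the distortion constraint.

Section III-A gives codes with vanishing errors and
$$\log\log N_W(n,k)\ge(1-o(1))\Psi_{\rho^2}(n-n_1,k_1).$$
This proves both lower bounds. $\square$

### B. Converse Proof of Theorem 6(a)

Given $(X^n,Z^n)$, the law of $S_t$ depends only on $(X_t,Z_t)$. Hence $\mathbb E\,d(S_t,\hat S_t)\ge\mathbb E\,d^\star(X_t)$. Since $x^\star$ is the unique minimizer, the expected number of other inputs is $O(k)$.

Modify each strategy so that it sends only $x^\star$ once it has used $k_2$ other inputs. By Markov's inequality, a suitable $k_2=O(k)$ changes each output law by at most $\gamma/4$ in TV. The modified output laws have pairwise TV distances at least $\gamma/2$.

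For a small fixed $\theta>0$, write
$$W(y|x,z)=(1-\theta)W'(y|x,z)+\theta/|\mathcal Y| \tag{9}$$
with a positive channel $W'$. Then $Y_t$ is obtained by drawing $Y_t'$ from $W'$ and replacing it by a uniform symbol with probability $\theta$.

Under a deterministic strategy, the probability of $(y'^n,z^n)$ is $\prod_tW(z_t|x_t)W'(y_t'|x_t,z_t)$. At most $k_2$ factors differ from those of the constant input $x^\star$, each by a bounded ratio. Sum over $z^n$ and average over strategies. The law of $Y'^n$ then has a density in $\mathcal F_{O(k)}$ with respect to its product law under $x^\star$.

By data processing, these densities have pairwise $\Delta_{1-\theta}$-distances at least $\gamma$. Theorem 7 completes the proof. $\square$

### C. Converse Proof of Theorem 6(b)

For fixed $k$, the erasure comparison can be made at the level $\rho^2$, once a bounded number of coordinates is revealed.

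**Lemma 12.** Let $(Z,Y)$ be a finite pair with $Z\sim\mu$ and maximal correlation $0<\rho<1$. Fix $k,\gamma_0>0$. To each $f\in\mathcal F_k$ one can assign a set $I(f)\subseteq[n]$, of size bounded independently of $n$ and $f$, with the following property.

Suppose that $f_0,f_1\ge1/2$, that $I(f_0)=I(f_1)=I$, and that the induced laws of $Y^n$ have TV distance at least $\gamma_0$. Then the induced laws of $(Z_I,V,Z_V)$ have $L^1$ distance at least $\gamma_0^2/2$, where $V$ is a $\rho^2$-random subset of $[n]\setminus I$.

*Proof.* For $K$ and $\zeta$ chosen below, let
$$I(f)=\{i:\|\partial_if^{\le K}\|_2>\zeta\}.$$
Since $\sum_i\|\partial_if^{\le K}\|_2^2\le Ke^k$, this set has at most $Ke^k/\zeta^2$ elements.

Write $\mathbf f=(f_0,f_1)$ and $\varphi(s,t)=(\sqrt s-\sqrt t)^2$, and take expectations under $Z^n\sim\mu^n$. For an observation $O$, the squared Hellinger distance between its two laws is $\mathbb E\varphi(\mathbb E[\mathbf f|O])$. This is at least their squared TV distance and at most their $L^1$ distance.

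For $i\notin I$, replace $Y_i$, one coordinate at a time, by an observation that reveals $Z_i$ with probability $\rho^2$. Let $O$ be the current observations at the other coordinates, and put $g=\mathbb E[\mathbf f|O,Z_i]$ and $\bar g=\mathbb E[\mathbf f|O]$.

The function $\varphi$ is smooth and convex on $[1/2,e^k]^2$. Expand it to second order at $\bar g$. Conditioning on $Y_i$ multiplies the variance of any function of $Z_i$ by at most $\rho^2$. Therefore
$$\mathbb E\varphi(\mathbb E[g|O,Y_i])\le(1-\rho^2)\mathbb E\varphi(\bar g)+\rho^2\mathbb E\varphi(g)+c_k\mathbb E|g-\bar g|^3,$$
where $c_k$ depends only on $k$. So this replacement lowers the squared Hellinger distance by at most $c_k\mathbb E|g-\bar g|^3$.

Split $g-\bar g=\mathbb E[\partial_i\mathbf f|O,Z_i]$ as $a_i+b_i$, according to degrees at most $K$ and above $K$. Then $|g-\bar g|^3\le8|a_i|^3+8e^k|b_i|^2$. Every other coordinate is observed with maximal correlation $\rho$, so
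$$\sum_{i\notin I}\mathbb E|b_i|^2\le2e^k\max_{j>K}j\rho^{2j-2}.$$
Functions of degree at most $K$ satisfy $\|F\|_3\le c_\mu^K\|F\|_2$ [21, Ch. 10]. With Jensen's inequality, this gives
$$\sum_{i\notin I}\mathbb E|a_i|^3=O(c_\mu^{3K}\zeta Ke^k).$$
Choose $K$ large and then $\zeta$ small, so that the total loss is at most $\gamma_0^2/2$. Finally, replacing $Y_I$ by $Z_I$ cannot decrease the distance. $\square$

Return to the modified strategies and to (9). We generate the outputs through a variable $\tilde Z_t$ in the disjoint union of $\mathcal Z$ and $\mathcal Y$.

- If $X_t=x^\star$, let $\tilde Z_t=Z_t$ with probability $1-\theta$. Otherwise let it be uniform on $\mathcal Y$.
- If $X_t\ne x^\star$, draw $\tilde Z_t\in\mathcal Y$ from $W(\cdot|X_t,Z_t)$.
- If $\tilde Z_t\in\mathcal Z$, draw $Y_t$ from $W'(\cdot|x^\star,\tilde Z_t)$. If $\tilde Z_t\in\mathcal Y$, put $Y_t=\tilde Z_t$.

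This reproduces the channel, and $Y^n$ is the output of a fixed memoryless channel with input $\tilde Z^n$. Let $\mu$ be the law of $\tilde Z$ under $x^\star$. As in Section IV-B, each identity gives a density $f\in\mathcal F_{k'}$ for $\tilde Z^n$, with $k'=\Theta_\theta(k)$. Under $x^\star$, the maximal correlation $\tilde\rho$ of $(\tilde Z,Y)$ tends to $\rho$ as $\theta\to0$.

Replace each $f$ by $(1+f)/2$, and apply Lemma 12 with $\gamma_0=\gamma/4$. Put $\epsilon_0=\gamma^2/100$. For each value $\tau$ of the coordinates in $I=I(f)$, write $f(\tau,\cdot)=w_\tau f_\tau$, where $w_\tau\in[1/2,e^{k'}]$ and $f_\tau\in\mathcal F_{k'+1}$.

Label the identity by $I$, by all integers $\lfloor w_\tau/\epsilon_0\rfloor$, and by the classes of all $f_\tau$ in Theorem 7, taken with $p=\tilde\rho^2$ and diameter $\epsilon_0$. Equal labels would make the $L^1$ distance in Lemma 12 at most $2\epsilon_0<\gamma^2/32$. Labels are therefore distinct. Since $|I|$ is bounded independently of $n$,
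$$\limsup_{n\to\infty}\frac{\log\log N_W(n,k)}{\log n}\le\frac{\log(k'+1)+5\log\log(k'+1)}{\log(1/\tilde\rho^2)}.$$
Taking $\theta$ small and then $k$ large completes the proof. $\square$

## V. Conclusion and Discussion

With noiseless feedback, a short tag turns $n$ sensing observations into $\log\log N$ of order $n$ [2], [4]. For the channels of Theorem 6, arbitrarily weak feedback noise reduces this to order $k+\log k\log n$. The sensing record nevertheless remains useful. For a large fixed excess distortion, the identity length $\log N$ grows polynomially in $n$, with an exponent governed by the maximal correlation.

Some constants remain undetermined. The bounds of Theorem 2 differ when $\eta>\rho^2$, and Theorem 6 gives the leading constant only when $n$ is sufficiently large in terms of $k$. We have not treated $k$ proportional to $n$, or two-way communication. It would also be useful to know whether the optimal tradeoff can be attained with efficient encoding and decoding.
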